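# Dominant Arm Identification from Comparisons with One Recycled Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The dominance score $D_a=\mathbb E[\min_kF_k(R_a)]$ of Sim and Kim (2026) depends only on how rewards are ordered. We ask whether the best of $K$ arms under this score can be found when rewards are compared but never observed, and how much recycling of past samples this requires. With three or more arms, some recycling is necessary: rankings of any bounded number of fresh samples do not determine the dominant arm. One recycled sample is enough. A learner that holds a single past sample, and compares each new sample with it, finds an $\varepsilon$-dominant arm with $\tilde O(K/\varepsilon^2)$ pulls. This is optimal up to logarithmic factors even when rewards are observed. The learner holds a sample for $\tilde O(\varepsilon^{-2})$ comparisons, and this exponent is sharp: a limit of $\varepsilon^{-2+\eta}$ forces superpolynomially many pulls. Learning the distribution functions everywhere would need $\varepsilon^{-3+o(1)}$ pulls in this model. Our estimator learns them only on a randomly pruned tree that all arms share.

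## 1 Introduction

Many outcomes are easier to compare than to measure. A judge can say which of two generated answers is better, and a taster can say which of two batches is better, without assigning numbers to either. A criterion for the best source of such outcomes should be invariant under increasing transformations of the reward. Sim and Kim (2026) recently proposed one. For arms with cumulative distribution functions (CDFs) $F_1,\dots,F_K$, their *dominant arm* maximizes $D_a=\mathbb E[\min_kF_k(R_a)]$.

Their algorithm reads numerical rewards and stores all of them. Since the criterion is ordinal, it is natural to ask whether comparisons suffice. The two obvious approaches have drawbacks. (i) One can keep every sample and sort. This requires a reference collection of order $K/\varepsilon^2$ outcomes. (ii) One can compare fresh samples and discard them, as in dueling bandits. This may fail to determine the answer. Consider three four-sided dice, with an independent $\mathrm{Unif}[0,1]$ variable added to every roll:

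$$A:\{2,5,7,7\},\qquad B:\{3,4,7,7\},\qquad C:\{1,6,6,6\}.$$

Here $A$ beats $B$ with probability $1/2$, and each of them beats $C$ with probability $5/8$. Exchanging $A$ and $B$ therefore changes no duel. Yet $(D_A,D_B,D_C)=(14,15,11)/32$, so the exchange changes the dominant arm.

We study the smallest step beyond duels, in which the learner keeps **one** past sample as a reference. A held sample $y$ gives coin flips with biases $F_1(y),\dots,F_K(y)$, so each $D_a$ is a nested expectation. Existing nested estimators pay a factor $K$ for the inner minimum and another factor $K$ for the candidates. Sharing this work among candidates is difficult, because two references are never available together and a discarded reference cannot be recovered. We show that the work can nevertheless be shared.

Our contributions are the following.

- We give an algorithm that holds one sample and finds an $\varepsilon$-dominant arm with $\tilde O(K/\varepsilon^2)$ pulls (Theorem 10). It estimates every Lipschitz score of the same form, including all $\binom K2$ pairwise winning probabilities (Corollary 11).
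- We show that rankings of a bounded number of fresh samples cannot identify the dominant arm, however many are observed (Theorem 3).
- We determine the exponent of the time for which a sample must be held. Our algorithm uses $\tilde O(\varepsilon^{-2})$ comparisons per held sample. A limit of $\varepsilon^{-2+\eta}$ forces $\exp(\Omega(\eta^2\log^2(1/\varepsilon)))$ pulls (Theorem 4).
- We show that one held sample does not replace numerical rewards in general. Uniform estimation of the CDFs, up to reparametrization, needs $\varepsilon^{-3+o(1)}$ pulls even for two arms (Theorem 5).

## 2 Related Work

Sim and Kim (2026) introduced the dominance score. We use their definition and their family of hard instances. Their upper bound rests on a claimed $t^{-1/2}$ rate after $t$ rounds for all CDFs, including those of rarely pulled arms. That claim conflicts with the standard two-point lower bound, and we use neither it nor its consequences. To our knowledge, the dominance score has not been studied under comparison feedback.

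In dueling bandits (Yue et al., 2012; Bengs et al., 2021) and their extensions to subsets (Saha and Gopalan, 2020), each round uses fresh randomness. Sankagiri et al. (2025) allow comparisons with any previously consumed item. Their items have known features and their comparisons follow a parametric model. Our reference is an unobserved realization from an unknown distribution. Selection with few stored elements goes back to Munro and Paterson (1980). Assadi and Wang (2020) find the best mean while storing one *arm* from a stream, with observed rewards.

The closest estimation method is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Giles and Goda (2019, Theorem 2) estimate the expected maximum of a fixed number of conditional means with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ inner samples. Applied to all dominance scores, their method costs at least of order $K^2/\varepsilon^2$ comparisons. We use the multilevel telescoping sum and remove a factor $K$. Our construction also borrows dyadic decompositions of a CDF (Gilbert et al., 2002), randomly shifted grids (Arora, 1998), and the second-moment analysis of a random subtree (Garg et al., 2000).

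Our lower bounds use the known fact that complementary Thue–Morse words have equal counts of short subsequences (Manvel et al., 1991). They follow the moment-matching approach to nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). Complex-analytic control of total variation appears, for example, in Polyanskiy et al. (2017). The additional difficulty here is that the learner can chain comparisons by choosing its next reference adaptively.

## 3 Problem Formulation

There are $K\ge2$ arms with unknown **continuous** CDFs, and all pulls are independent. Write $\mathbf F(x)=(F_1(x),\dots,F_K(x))$.

**Definition 1 (Scores).** A *score function* is a map $\psi:[0,1]^K\to[0,1]$ that is 1-Lipschitz for $\|\cdot\|_\infty$. Set
$$D_a^\psi=\mathbb E[\psi(\mathbf F(R_a))],\qquad R_a\sim F_a.$$
The dominance score $D_a$ corresponds to $\psi=\min$. A learner is *$(\varepsilon,\delta)$-correct* if, on every instance, with probability at least $1-\delta$ it stops and returns an arm $\hat a$ with $D_{\hat a}\ge\max_aD_a-\varepsilon$.

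The choice $\psi(x)=x_k$ gives the probability that arm $a$ beats arm $k$.

**Definition 2 (Feedback).** A *$q$-ranking learner* repeatedly chooses at most $q$ arms, with repetitions allowed, and observes the ranking of fresh samples from them. These samples are never used again.

A *recycling learner* holds the sample from its first pull. Each later pull produces a fresh sample $Z$. The learner observes only $\mathbb I(Z\le Y)$, where $Y$ is the held sample, and then either discards $Z$ or replaces $Y$ by $Z$. Its *holding time* is at most $m$ if every held sample is compared with at most $m$ later samples.

Both kinds of learner may be adaptive and randomized, and may remember all their observations.

Observed rewards provide a benchmark. For arms with laws $(1-p_a)\mathrm{Unif}[0,1]+p_a\mathrm{Unif}[1,2]$, Sim and Kim compute $D_a=(1-\max_kp_k+p_a)/2$. Take $p_1=\frac12+4\varepsilon$ and all other $p_a=\frac12$, and consider the alternatives that raise one other $p_a$ to $\frac12+8\varepsilon$. For $\varepsilon\le1/32$ and $\delta\le1/3$, their change-of-measure argument (Lemma 16) shows that
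$$\Omega\big(K\varepsilon^{-2}\log(1/\delta)\big)\tag{1}$$
pulls are necessary even with numerical rewards.

For two arms, duels suffice. Indeed, $2\min(F_1,F_2)=F_1+F_2-|F_1-F_2|$ and $\int|F_1-F_2|\,d(F_1-F_2)=0$, so $D_1-D_2=\mathbb P(R_1>R_2)-\frac12$. A third arm changes this.

**Theorem 3 (Recycling Is Necessary).** Let $K\ge3$, $q\ge3$, $\varepsilon<2^{-2q-1}$ and $\delta<1/2$. No $q$-ranking learner is $(\varepsilon,\delta)$-correct.

Brief recycling does not permit efficient identification either.

**Theorem 4 (Holding Time Lower Bound).** There is an absolute constant $c>0$ with the following property. If $K\ge3$, $m\ge1$ and $m\varepsilon^2\le c$, then every $(\varepsilon,1/3)$-correct recycling learner with holding time at most $m$ makes at least
$$\exp\Big(c\log^2\frac1{m\varepsilon^2}\Big)$$
pulls in expectation on some instance.

Thus a number of pulls polynomial in $1/\varepsilon$ requires $m\ge\varepsilon^{-2}\exp(-O(\sqrt{\log(1/\varepsilon)}))$.

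The last bound concerns the natural plan of estimating the CDFs uniformly and then computing the scores. Comparisons can reveal two CDFs only through the curve $\Gamma=\{(F_1(x),F_2(x)):x\in\mathbb R\}$.

**Theorem 5 (Lower Bound for Uniform Estimation).** Fix $\eta>0$, and let $\varepsilon$ be sufficiently small. Suppose a recycling learner makes at most $n$ pulls and, on every two-arm instance, outputs with probability at least $2/3$ a set within $\ell_\infty$-Hausdorff distance $\varepsilon$ of $\Gamma$. Then $n\ge c_\eta\varepsilon^{-3+\eta}$, whatever its holding time.

With numerical rewards, empirical CDFs solve this task with $O(\varepsilon^{-2})$ pulls. Theorems 3–5 are proved in Appendix A.

## 4 Proposed Estimation Procedure

We learn $\mathbf F$ to accuracy of order $2^{-\ell}$ on a random part of the reward space. This part has expected probability $2^{1-\ell}$ under every arm. When $\ell$ increases by one, locating a sample becomes four times as expensive. However, only half as many samples need to be located, and the CDF increment being estimated has half the variance bound. These effects cancel.

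Fix $\varepsilon\in(0,1/2]$ and a sufficiently large absolute constant $C$. Set
$$L=\lceil\log_2(6/\varepsilon)\rceil,\qquad H=\lceil C\log(K/\varepsilon)\rceil\ge L,\qquad \kappa=\frac1{2HL},$$
$$r_\ell=2^{-\ell},\qquad w_\ell=r_\ell/16,\qquad \tau_\ell=\kappa w_\ell/4.$$

### 4.1 Routing a Recycled Sample

To hold a fresh sample of an arm, the learner pulls that arm and replaces the held sample regardless of the comparison.

A *stage-$\ell$ probe* of the held sample $y$ with arm $b$ compares $y$ with $\lceil H/\tau_\ell^2\rceil$ samples of arm $b$. It returns the fraction that lie below $y$. By Hoeffding's inequality, this is within $\tau_\ell$ of $F_b(y)$ except with probability $2e^{-2H}$.

Throughout Section 4 we analyze *ideal probes*, whose values are clipped to $[F_b(y)-\tau_\ell,F_b(y)+\tau_\ell]$. The proof of Theorem 10 removes this idealization.

Probes route samples down an ordered tree. A leaf that is *split* in stage $\ell$ receives a pivot arm $b$ and an independent shift $U\sim\mathrm{Unif}[0,w_\ell)$. The grid $U+w_\ell\mathbb Z$ cuts $[0,1]$ into intervals, which are its children from left to right. A sample arriving at this node undergoes a stage-$\ell$ probe with arm $b$ and moves to the child containing the result. The step is *safe* if the result is farther than $2\tau_\ell$ from the grid.

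Given the tree, let $\mu_k(v)$ be the probability that a fresh sample of arm $k$ reaches node $v$. Let $\lambda_k(v)$ be the probability that it leaves the path from the root to $v$ on the left. Both are fixed once $v$ is created. Although routing is noisy, safe steps preserve order exactly.

**Lemma 6 (Order Preservation).** If $y$ reaches $v$ by safe steps, then for every $k$,
$$\lambda_k(v)\le F_k(y)\le\lambda_k(v)+\mu_k(v).$$

*Proof.* Route an independent $Z\sim F_k$. Suppose it leaves the path on the left, at a node with pivot $b$ and tolerance $\tau$. Let $g$ be the lower grid point of the child taken by $y$. The probe of $Z$ is below $g$, and the probe of $y$ exceeds $g+2\tau$. Hence $F_b(Z)<g+\tau<F_b(y)$, so $Z<y$. Similarly, leaving on the right implies $Z>y$. The only other possibility is that $Z$ reaches $v$. ∎

### 4.2 Distribution Estimation on a Pruned Tree

Initially the root is the only leaf, and it is *live*. Stage $\ell=1,\dots,L$ has three steps.

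1. **Prune.** If $\ell\ge2$, kill each live leaf independently with probability $1/2$. A sample that later arrives at a killed leaf goes no further.

2. **Split.** Give each live leaf $v$ the list $B(v)=[K]$. Repeat the following round $H$ times.
   - Route $H2^\ell$ fresh samples of each arm. For each live leaf $v$, delete $k$ from $B(v)$ if the fraction of arm $k$'s samples reaching $v$ is below $\frac34r_\ell$. We call this a *screening*.
   - Split each live leaf with a nonempty list, using a uniformly random pivot from that list. Its children are live and inherit the list.

   The live leaves after these rounds form the set $\mathcal C_\ell$ of *level-$\ell$ cells*. For $v\in\mathcal C_\ell$ and $1\le j\le\ell$, let $v_j$ be its ancestor in $\mathcal C_j$, possibly $v$ itself. Let $v_0$ be the root.

3. **Label.** For each $1\le j\le\ell$, route $HL4^\ell2^{-j}$ fresh samples of each arm, stopping at level $j$. For $v\in\mathcal C_\ell$, let $\hat\lambda_{k,j}(v)$ be the fraction of these samples of arm $k$ that end in a level-$j$ cell descending from $v_{j-1}$ and lying left of $v_j$. Define the label $\widehat{\mathbf F}_\ell(v)$ by
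$$\widehat F_{k,\ell}(v)=\min\Big\{1,\sum_{j=1}^\ell\hat\lambda_{k,j}(v)\Big\}.$$

The same samples label all cells, which is how the candidates share work.

**Theorem 7 (Error Bound for the Tree).** There is an event $\mathcal E$, determined by the construction and of probability at least $1-16^{-L}$, on which the following hold for all $\ell\le L$ and $v\in\mathcal C_\ell$.

(a) $\mu_k(v)\le r_\ell$ for every $k$.

(b) Every $y$ that reaches $v$ by safe steps satisfies $\|\widehat{\mathbf F}_\ell(v)-\mathbf F(y)\|_\infty\le2r_\ell$.

The proof is in Appendix A.4.

### 4.3 Dominance Score Estimation

Fix an arm $a$ and a score function $\psi$, and route a fresh $Y\sim F_a$. If it reaches a level-$\ell$ cell $V_\ell$, put $S_\ell=\psi(\widehat{\mathbf F}_\ell(V_\ell))$. Otherwise put $S_\ell=0$. We compensate for pruned and unsafe routes with the weight
$$W_\ell=\begin{cases}2^{\ell-1}(1-\kappa)^{-\operatorname{depth}(V_\ell)}&\text{if $Y$ reaches a level-$\ell$ cell by safe steps},\\0&\text{otherwise.}\end{cases}$$
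Set $W_0=1$ and $S_0=0$. The depth is at most $HL$ and $(1-\kappa)^{HL}\ge1/2$, so $W_\ell\le2^\ell$.

Let $\mathcal H_\ell$ be generated by $Y$, the first $\ell$ stages of the construction, and the probes of $Y$ at nodes split in those stages. Define
$$M_\ell=2^{\ell-1}\sum_{v\in\mathcal C_\ell}\mu_a(v).$$

**Lemma 8 (Weight Bounds).** The sequence $(W_\ell)$ is an $(\mathcal H_\ell)$-martingale. Moreover, $\mathbb EM_\ell=1$ and $\mathbb EM_\ell^2\le\ell$ for $1\le\ell\le L$.

*Proof.* The construction does not use $Y$, so we may imagine routing $Y$ as the tree grows. Pruning multiplies its weight by $0$ or $2$ with equal probability.

When the leaf containing $Y$ is split, reveal the pivot and the probe value before the shift. The step is then safe with probability exactly $1-4\tau_\ell/w_\ell=1-\kappa$. The weight is multiplied by $\mathbb I(\text{safe})/(1-\kappa)$. Every multiplier thus has conditional mean one, which proves the first claim.

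Splitting preserves the total mass of the live leaves. Hence $M_1=1$, and pruning makes $(M_\ell)$ a martingale. The conditional variance of $M_{\ell+1}$ is $4^{\ell-1}\sum_{v\in\mathcal C_\ell}\mu_a(v)^2$. This is at most $M_\ell/2$ on $\mathcal E$, and is always at most $4^L$. Its expectation is therefore at most $\frac12+4^{-L}\le1$. Summing over levels completes the proof. ∎

Let $X_\ell=W_\ell(S_\ell-S_{\ell-1})$. Let $\bar X_\ell$ be the average of $X_\ell$ over $2^\ell$ fresh samples of arm $a$, all routed through the same tree. Computing $\bar X_\ell$ requires only the first $\ell$ stages.

**Theorem 9 (Bias and Variance).** We have
$$\Big|\sum_{\ell=1}^L\mathbb E\bar X_\ell-D_a^\psi\Big|\le\frac\varepsilon2,\qquad \mathbb E\bar X_\ell^2\le181Lr_\ell^2.$$

*Proof.* By Lemma 8, $\mathbb E[W_\ell S_{\ell-1}]=\mathbb E[W_{\ell-1}S_{\ell-1}]$, so the sum telescopes to $\mathbb E[W_LS_L]$. Also $\mathbb E[W_L\mid Y]=1$, so $D_a^\psi=\mathbb E[W_L\psi(\mathbf F(Y))]$. By Theorem 7(b), the difference is at most
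$$2r_L\,\mathbb EW_L+2^L\,\mathbb P(\mathcal E^c)\le3r_L\le\varepsilon/2.$$

Let $\bar W_\ell$ be the average weight of the $2^\ell$ samples. They are independent given the tree, and $\mathbb E[W_\ell\mid\text{tree}]\le2M_\ell$. Since $\mathbb EW_\ell^2\le2^\ell\,\mathbb EW_\ell=2^\ell$,
$$\mathbb E\bar W_\ell^2\le2^{-\ell}\,\mathbb EW_\ell^2+4\,\mathbb EM_\ell^2\le5\ell.$$
On $\mathcal E$, a sample of positive weight has $|S_\ell-S_{\ell-1}|\le2r_\ell+2r_{\ell-1}=6r_\ell$. For $\ell=1$ this bound is trivial. Off $\mathcal E$ we use $|\bar X_\ell|\le2^\ell$. Thus
$$\mathbb E\bar X_\ell^2\le180\,\ell r_\ell^2+4^\ell16^{-L}\le181Lr_\ell^2.\qquad∎$$

## 5 Proposed Algorithm

### 5.1 Pruned-Tree Score Estimation

The algorithm averages each correction over independent trees, and then takes medians. Let $n_0=C'KH^{12}\varepsilon^{-2}$, where $C'$ is the absolute constant obtained in Appendix A.5.

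> **Algorithm 1: Pruned-Tree Score Estimation**
>
> **Input:** accuracy $\varepsilon$, confidence $\delta$, and a finite family $\Psi$ of score functions.
>
> 1. Perform $\lceil13\log(K|\Psi|/\delta)\rceil$ independent runs of the following.
>    - For each $\ell\le L$, build $J_\ell=\lceil8000L^2r_\ell^2/\varepsilon^2\rceil$ independent trees with $\ell$ stages.
>    - On each such tree, route $2^\ell$ samples of every arm and compute $\bar X_\ell$ for every $(a,\psi)$.
>    - For each $(a,\psi)$, average over the $J_\ell$ trees, sum over $\ell$, and report the result.
>    - If the run would exceed $10n_0$ pulls, abandon it and report zeros.
> 2. **Return** the median $\widehat D_a^\psi$ of the reports for each $(a,\psi)$.

**Theorem 10 (Sample Complexity with One Recycled Sample).** Let $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$. Algorithm 1 is a recycling learner with holding time $O(\varepsilon^{-2}\log^6(K/\varepsilon))$. It always makes at most
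$$O\Big(\frac K{\varepsilon^2}\,\log^{12}\frac K\varepsilon\,\log\frac{K|\Psi|}\delta\Big)$$
pulls. With probability at least $1-\delta$, we have $|\widehat D_a^\psi-D_a^\psi|\le\varepsilon$ for all $a\in[K]$ and $\psi\in\Psi$.

**Corollary 11.** With probability at least $1-\delta$, a recycling learner can do each of the following. Here $\tilde O$ hides logarithms of $K$, $1/\delta$ and the inverse accuracy or gap.

(i) Find an $\varepsilon$-dominant arm with $\tilde O(K/\varepsilon^2)$ pulls.

(ii) Find a unique dominant arm with $\tilde O(K/\Delta^2)$ pulls, where $\Delta$ is the unknown gap between the two largest scores.

(iii) Estimate all pairwise winning probabilities within $\varepsilon$ with $\tilde O(K/\varepsilon^2)$ pulls.

*Proof.* For (i), use $\Psi=\{\min\}$ with accuracy $\varepsilon/2$ and return the arm with the largest estimate. For (ii), use accuracy $2^{-i}$ and confidence $\delta/(2i^2)$ for $i=1,2,\dots$. Stop when one estimate exceeds all others by more than $2^{1-i}$. If all calls are accurate, the answer is correct, and it is returned once $2^{2-i}<\Delta$. For (iii), let $\Psi$ consist of the $K$ coordinate maps. ∎

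Part (i) matches the bound (1) for observed rewards up to logarithmic factors. The exponent of the holding time is optimal by Theorem 4.

Part (iii) saves a factor of nearly $K$ over fresh duels, which need $\Omega(K^2/\varepsilon^2)$ pulls when $\varepsilon\le1/(24K^2)$ and $\delta\le1/3$. To see this, give each pair of arms a private interval on which both put uniform mass $1/(2K-2)$. Put the remaining half of every arm uniformly on a common interval. Tilting one arm within a private interval changes that pair's winning probability by $3\varepsilon$ and changes no other duel. All winning probabilities stay in $[1/8,7/8]$, so Lemma 16 requires $\Omega(\varepsilon^{-2})$ duels of each pair.

## A Missing Proofs

### A.1 Proof of Theorem 3

For Theorems 3 and 4 it suffices to treat $K=3$, since adding copies of arm 3 changes no score.

For a word $T$ over $\{1,2\}$, let $\bar T$ be obtained by exchanging the letters. Define $T_0=1$ and $T_{i+1}=T_i\bar T_i$. Put $u=2^{-q}$. Divide $[1,2]$ into $2^q$ equal intervals, labelled by the letters of $T_q$. The instance $\nu^+$ is as follows.

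- Arm $a\in\{1,2\}$ puts uniform mass $u$ on each interval labelled $a$, and uniform mass $1/2$ on $[3,4]$.
- Arm 3 puts uniform mass $\frac12-u$ on $[0,1]$, and uniform mass $\frac12+u$ on $[2,3]$.

The instance $\nu^-$ exchanges arms 1 and 2.

**Lemma 12 (A Hard Pair).** Let $q\ge3$. The instances $\nu^+$ and $\nu^-$ have different dominant arms, each with gap $2^{-2q-1}$. For any list of at most $q$ arms, the ranking of independent samples has the same law in both.

*Proof.* The word $T_q$ consists of $2^{q-1}$ consecutive pairs, half of them $12$ and half $21$. Across the $i$th pair, both $F_1$ and $F_2$ rise from $(i-1)u$ to $iu$, while $F_3=\frac12-u$.

On each pair except the last, the arm that comes first gains score $(i-1)u^2$ and the other gains $(i-\frac12)u^2$. On the last pair, $\min_kF_k$ is constant, so the gains are equal. Both arms gain $3/8$ on $[3,4]$. Hence $|D_1-D_2|=u^2/2$ and $D_1,D_2\ge3/8$. Since $D_3\le\frac12(\frac12+u)\le5/16$, the first claim follows.

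For an interval $I$ and a string of arms $b=b_1\cdots b_d$, let $G_I(b)$ be the probability that independent samples $Z_i\sim F_{b_i}$ all lie in $I$ and satisfy $Z_1<\dots<Z_d$. Set $G_I(\emptyset)=1$. If $I'$ lies immediately to the right of $I$, independence gives the identity of Chen (1954):
$$G_{I\cup I'}(b)=\sum_{b=b'b''}G_I(b')\,G_{I'}(b'').\tag{2}$$
For a subinterval of $[1,2]$ carrying a word $T$, this quantity depends only on $T$, so we write $G_T$.

Suppose $G_T=G_{\bar T}$ on strings of length at most $i$. Apply (2) to $T\bar T$ and $\bar TT$, for a nonempty string $b$ of length at most $i+1$. The terms with both parts nonempty agree. The other two terms sum to $G_T(b)+G_{\bar T}(b)$ in both cases. By induction, $G_{T_q}=G_{\bar T_q}$ on strings of length at most $q$. The instances coincide outside $[1,2]$, so (2) extends the equality to $I=\mathbb R$. ∎

A $q$-ranking learner therefore has the same output law on $\nu^+$ and $\nu^-$. Their sets of $\varepsilon$-dominant arms are disjoint, so it fails with probability at least $1/2$ on one of them. ∎

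### A.2 Proof of Theorem 4

**Block instances.** Fix integers $s\ge2$ and $N\ge1$. Take $q=2s$ in Lemma 12, and write $F_k^\pm$ for the CDFs of $\nu^\pm$. Call $[4j,4j+4)$ *block $j$*, and put $h=1/(3N)$.

For $\sigma\in\{+,-\}^N$, define an instance as follows. Every arm puts uniform mass $1/3$ on each of blocks $0$ and $N+1$. On block $j\in[N]$,
$$F_k(4j+\xi)=p_j+hF_k^{\sigma_j}(\xi),\qquad p_j=\tfrac13+(j-1)h.\tag{3}$$
Block $j$ contributes $hp_j+h^2D_a(\nu^{\sigma_j})$ to $D_a$, and the outer blocks contribute equally to all arms. The all-plus and all-minus instances thus have different dominant arms, with gap
$$Nh^22^{-4s-1}=\frac1{18\cdot16^sN}.$$

**Choice of parameters.** Let $x=1/(\varepsilon\sqrt m)$, which is large when $c$ is small. Put
$$s=\lfloor\tfrac18\log_2x\rfloor,\qquad N=\Big\lfloor\frac1{36\cdot16^s\varepsilon}\Big\rfloor.$$
The gap is at least $2\varepsilon$. Since $16^s\le\sqrt x$, we have $N\ge\sqrt{mx}/72$, and so $4\sqrt m/N\le288/\sqrt x\le1$.

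Let $\bar n$ be the expected number of pulls on the all-plus instance, which we may assume is finite. Abort the learner if it needs more than $6\bar n$ pulls. It then returns the all-plus dominant arm with probability at least $2/3-1/6$ on the all-plus instance, and at most $1/3$ on the all-minus instance. Lemma 13 gives
$$\frac16\le66\,\bar n\,(288/\sqrt x)^s.$$
Hence $\log\bar n=\Omega(\log^2x)$. ∎

### A.3 Proof of Theorem 5

Use arms 1 and 2 of the block instances, with
$$s=\max\{4,\lceil6/\eta\rceil\},\qquad N=\lfloor4^{-s}/(9\varepsilon)\rfloor,\qquad m=\lceil N^{2-6/s}\rceil.$$
Then $hu\ge3\varepsilon$ and $(4\sqrt m/N)^s=O_s(N^{-3})$. For small $\varepsilon$ we also have $N\ge4\sqrt m$.

At most $n/m$ held samples receive $m$ or more comparisons. So on the all-plus instance, some block $j\in[N]$ contains such a sample with probability at most $n/(mN)$. Consider the alternative that flips only $\sigma_j$.

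The all-plus curve contains $(p_j+hu,p_j)$. Every point of the alternative curve has first coordinate at most $p_j$ or second coordinate at least $p_j+hu$. The two curves are therefore at distance at least $3\varepsilon$.

Tell the learner the block of each held sample, and abort it when a sample held in block $j$ receives its $m$th comparison. Consider the event that it is not aborted and its output is within $\varepsilon$ of the all-plus curve. This has probability at least $2/3-n/(mN)$ on the all-plus instance, and at most $1/3$ on the alternative. By Lemma 13,
$$\frac13\le\frac n{mN}+O_s(nN^{-3}).$$
Thus $n=\Omega_s(N^{3-6/s})$, which proves the theorem. ∎

### A.4 Proof of Theorem 7

In a round of stage $\ell$, at most $\frac43K2^\ell$ leaves keep a nonempty list. Each gets at most $16\cdot2^\ell+2$ children. The tree therefore always has $O(HK4^L)$ nodes.

**Part (a).** Fix $\ell$ and write $r=r_\ell$. Condition on the history before its splitting step, and suppose that every live leaf has $\mu_k(v)\le2r$ for all $k$. This is automatic for $\ell=1$, and otherwise follows from (a) at level $\ell-1$.

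Call a screening *accurate* if it deletes no $k$ with $\mu_k(v)>r$ and keeps no $k$ with $\mu_k(v)<r/2$. By Lemma 15, each pair $(k,v)$ violates this with conditional probability at most $e^{-H/32}$. Let $A_t$ be the event that the first $t$ screenings are accurate. After round $t$, set
$$\Phi_t=\sum_{v\text{ a live leaf}}\Big(\sum_{k\in B(v)}\mu_k(v)\Big)^2.$$
Initially $\Phi_0\le K^2$. Screening cannot increase this sum. After an accurate screening, Lemma 14 applies to every live leaf with a nonempty list. Hence
$$\mathbb E[\Phi_t\mathbb I_{A_t}]\le\tfrac{23}{24}\,\mathbb E[\Phi_{t-1}\mathbb I_{A_{t-1}}].$$

Suppose that $A_H$ holds and some cell $v$ has $\mu_k(v)>r$. All its ancestors also have mass above $r$, so $k$ is still in $B(v)$ and $\Phi_H>r^2$. By Markov's inequality, (a) fails at level $\ell$ with conditional probability at most
$$O(H^2K^24^L)\,e^{-H/32}+K^24^L(23/24)^H.\tag{4}$$

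**Part (b).** Condition on the history before the labelling step of stage $\ell$, and suppose (a) holds through level $\ell$. Fix $k$ and $v\in\mathcal C_\ell$.

The mean of $\hat\lambda_{k,j}(v)$ is the probability of leaving the path to $v$ on the left at a node split in stage $j$. These means sum to $\lambda_k(v)$, and the $j$th is at most $\mu_k(v_{j-1})\le r_{j-1}$. So $\sum_j\hat\lambda_{k,j}(v)-\lambda_k(v)$ is a sum of independent centered terms, one per sample. Each term is bounded by $r_\ell/H$, and their total variance is at most
$$\sum_{j=1}^\ell\frac{r_{j-1}}{HL4^\ell2^{-j}}\le\frac{2r_\ell^2}H.$$
By Bernstein's inequality, the error exceeds $r_\ell$ with probability at most $2e^{-H/5}$. When this happens for no $k$, Lemma 6 and part (a) give (b) for $v$.

Finally, sum (4) over levels, and sum $2e^{-H/5}$ over levels, cells and arms. The total is a fixed polynomial in $K$, $1/\varepsilon$ and $H$, multiplied by $e^{-\Omega(H)}$. Since $16^L\le(12/\varepsilon)^4$, it is at most $16^{-L}$ when $C$ is large enough. ∎

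### A.5 Proof of Theorem 10

First consider one run with ideal probes and no limit on the number of pulls. Constants in $O(\cdot)$ below do not depend on $C$.

**Cost.** A stage-$j$ probe uses $O(H^54^j)$ pulls, and a sample undergoes at most $H$ of them. It undergoes any only if it reaches a leaf that is live at the start of stage $j$'s splitting step. For a fresh sample this has probability $2^{1-j}\,\mathbb EM_j=2^{1-j}$. Routing a fresh sample at most as far as level $j$ therefore costs $O(H^62^j)$ pulls in expectation.

The screenings of stage $\ell$ route $KH^22^\ell$ samples, at expected cost $O(KH^84^\ell)$. Labelling has expected cost
$$\sum_{j\le\ell}KHL4^\ell2^{-j}\cdot O(H^62^j)=O(KH^94^\ell).$$
Computing all the $\bar X_\ell$ has expected cost $O(KH^64^\ell)$. Summing the geometric series over stages, a tree with $\ell$ stages has expected cost $O(KH^94^\ell)$.

Since $r_L\ge\varepsilon/12$, we have $J_\ell=O(L^24^{-\ell}\varepsilon^{-2})$. The expected cost of the run is thus at most $n_0=C'KH^{12}\varepsilon^{-2}$ for an absolute constant $C'$.

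**Accuracy.** Fix $(a,\psi)$. By Theorem 9, the report has bias at most $\varepsilon/2$ and variance at most
$$\sum_{\ell=1}^L\frac{181Lr_\ell^2}{J_\ell}\le\frac{181\,\varepsilon^2}{8000}.$$
By Chebyshev's inequality, its error exceeds $\varepsilon$ with probability less than $1/10$. By Markov's inequality, the run exceeds $10n_0$ pulls with probability at most $1/10$.

**Real probes.** Drive the real and ideal runs with the same samples and the same internal randomness. They agree until a probe needs clipping. Within $10n_0$ pulls, this happens with probability at most $20n_0e^{-2H}$, which is at most $1/10$ for large $C$.

Each real report is therefore within $\varepsilon$ with probability at least $0.7$. By Hoeffding's inequality, the median of $t$ reports fails with probability at most $e^{-0.08t}$. For the chosen number of runs this is at most $\delta/(K|\Psi|)$. A union bound proves the accuracy claim, and the limit of $10n_0$ per run gives the bound on pulls.

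Samples are routed one at a time, so only one is ever held. Each is compared with at most $1+\sum_{j\le L}O(H^64^j)=O(H^6\varepsilon^{-2})$ later samples. ∎

## B Novel Technical Results

### B.1 Indistinguishability under Short Holding Times

**Lemma 13.** Let $s\ge2$, $m\ge1$ and $N\ge4\sqrt m$. Consider two block instances (3) with sign vectors $\sigma$ and $\sigma'$. A recycling learner makes at most $n$ pulls, and is told the block of each sample after deciding to hold it. Suppose that every sample held in a block with $\sigma_j\ne\sigma_j'$ is compared with at most $m$ later samples. Then the total variation distance between its two output laws is at most
$$11\,n\,(4\sqrt m/N)^s.$$

*Proof.* Fix the learner's internal randomness. We may assume that it replaces the held sample at its last pull. After its output, let it keep pulling arm 1 and replacing the held sample each time.

**Step 1. Reduction to one epoch.** An *epoch* is a maximal sequence of consecutive held samples in one block. Its *record* lists the comparison bits and the revealed blocks, including the block to which the learner exits. Given the earlier records, the arms pulled and the replacement decisions are functions of this record.

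A comparison between samples in different blocks is determined by their blocks. So, given the earlier records, the first sample of an epoch has its arm's law conditioned on the revealed block. The conditional law of the new record therefore depends on the instance only through the sign of that block.

The output is determined by the first $n$ records. By coupling them one at a time, it suffices to bound by $11(4\sqrt m/N)^s$ the distance between the plus and minus laws of one record, in a block $j$ where the signs differ. Write $p=p_j$.

Given the held value, each comparison outcome has probability at least $1/3$. A replacement thus stays in block $j$ with conditional probability at most $3h=1/N$. Hence the epoch has more than $s$ held samples with probability at most $N^{-s}$. Let $\Omega$ be the finite set of possible records with at most $s$ held samples.

**Step 2. A polynomial likelihood.** Let $\omega\in\Omega$ have $i$ held samples, from arms $a_1,\dots,a_i$. Under $\mathbb E^\pm$, let $\xi_e\sim F_{a_e}^\pm$ be independent. Put $\pi_1(x)=x$ and $\pi_0(x)=1-x$. For $z\in\mathbb C$, define
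$$P_z^\pm(\omega)=c_\omega h^{i-1}\,\mathbb E^\pm\Big[\mathbb I_{O_\omega}\prod_t\pi_{o_t}\big(p+zF_{b_t}^\pm(\xi_{e(t)})\big)\Big].$$
Here $c_\omega$ is the mass of the exit block, and $O_\omega$ is the event that consecutive $\xi_e$ are ordered as recorded. The product runs over the pulls that do not cause a replacement. Pull $t$ uses arm $b_t$, is compared with held sample $e(t)$, and has outcome $o_t$. By (3), $P_h^\pm(\omega)$ is the probability of $\omega$.

The coefficient of $z^d$ is a linear combination, with weights independent of the sign, of expectations of $\mathbb I_{O_\omega}$ times $d$ factors of the form $F_b^\pm(\xi_e)$. Each such expectation is the probability of an event determined by the ranking of $i+d$ independent samples. By Lemma 12, the coefficients agree whenever $i+d\le2s$. Therefore $z^s$ divides $P_z^+(\omega)-P_z^-(\omega)$.

**Step 3. A bound on a circle.** Let $|z|=\rho:=1/(12\sqrt m)$. For $f\in[0,1]$, the number $x=p+zf$ has real part in $[1/4,3/4]$ and imaginary part at most $\rho$ in absolute value. Hence
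$$\min\{|x|,|1-x|\}\ge\tfrac14,\qquad |x|+|1-x|\le1+4\rho^2.$$

Fix a held value and the record preceding it. The possible bit strings up to and including its replacement form a prefix-free set of depth at most $m$. By induction on the depth, the sum over these strings of $\prod|\pi_{o_t}|$, taken over all bits, is at most $(1+4\rho^2)^m\le e^{1/36}$. Omitting the factor of the final bit increases this by a factor of at most four, so the sum remains below $5$.

Apply this bound to the held samples from last to first. At each step, sum over that sample's strings and integrate its value. The exit masses sum to at most one, and $h\le1/12$. We obtain
$$\sum_{\omega\in\Omega}|P_z^\pm(\omega)|\le\sum_{i\ge1}5^ih^{i-1}\le10.$$

**Step 4. Conclusion.** Let $\chi_\omega$ be the sign of $P_h^+(\omega)-P_h^-(\omega)$, and put
$$g(z)=\sum_{\omega\in\Omega}\chi_\omega\big(P_z^+(\omega)-P_z^-(\omega)\big).$$
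Then $g(z)/z^s$ is a polynomial, bounded by $20\rho^{-s}$ on $|z|=\rho$. Since $h/\rho=4\sqrt m/N\le1$, the maximum principle gives $g(h)\le20(4\sqrt m/N)^s$. The distance between the two record laws is at most
$$\tfrac12g(h)+N^{-s}\le11(4\sqrt m/N)^s.\qquad∎$$

### B.2 Contraction under a Random Pivot

**Lemma 14.** Let $r=r_\ell$. Suppose a leaf $v$ has a nonempty list $B$, with $r/2\le\mu_k(v)\le2r$ for all $k\in B$. Write $\mu_B=\sum_{k\in B}\mu_k$. If $v$ is split in stage $\ell$ with a uniform pivot $b\in B$, then
$$\mathbb E\sum_{v'\text{ a child of }v}\mu_B(v')^2\le\frac{23}{24}\,\mu_B(v)^2.$$

*Proof.* Let $Q_k(A)$ be the probability that a sample of arm $k$ lies in $A$ and reaches $v$. The measure $Q=\sum_{k\in B}Q_k$ has no atoms and has total mass $\mu_B(v)$. Draw $Y,Y'$ independently from $Q/\mu_B(v)$, independently of $b$, and probe them independently. The left side of the claim is $\mu_B(v)^2$ times the probability that they enter the same child.

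Let $I$ be the interval between $Y$ and $Y'$. Then $Q(I)/\mu_B(v)$ is distributed as the distance between two independent uniform variables on $[0,1]$. Therefore
$$\mathbb E\,Q_b(I)=\frac{\mu_B(v)}{3|B|}\ge\frac r6.$$
Since $Q_b(I)\le2r$, we have $Q_b(I)>r/12$ with probability at least $1/24$. On that event,
$$|F_b(Y)-F_b(Y')|\ge Q_b(I)>r/12>w_\ell+2\tau_\ell.$$
The two probe values then differ by more than $w_\ell$, so the samples enter different children. ∎

## C Technical Lemmas

**Lemma 15 (Hoeffding, Chernoff and Bernstein Inequalities).** Let $\hat p$ be the mean of $n$ independent Bernoulli$(p)$ variables.

- Each of $\mathbb P(\hat p-p\ge t)$ and $\mathbb P(p-\hat p\ge t)$ is at most $e^{-2nt^2}$.
- If $p\ge r$, then $\mathbb P(\hat p<3r/4)\le e^{-nr/32}$.
- If $p\le r/2$, then $\mathbb P(\hat p\ge3r/4)\le e^{-nr/24}$.

If $S$ is a sum of independent centered variables bounded in absolute value by $\beta$, with total variance at most $V$, then $\mathbb P(|S|>t)\le2\exp\big(-t^2/(2V+2\beta t/3)\big)$.

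**Lemma 16 (Kaufmann et al., 2016, Lemma 1).** Consider two bandit instances whose corresponding arm laws $P_a,P_a'$ are mutually absolutely continuous. Let $N_a$ count the pulls of arm $a$ up to an almost surely finite stopping time. For every event $E$ determined by that time,
$$\sum_a\mathbb E[N_a]\,\mathrm{KL}(P_a\|P_a')\ge\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big),$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

## D Limitations

1. The constants and logarithmic factors in Theorem 10 are large and have not been optimized. We report no experiments, and we do not know whether holding only one sample must cost a logarithmic factor.
2. We assume continuous distributions and error-free comparisons of realized samples. Our optimality claims concern the worst case, not individual instances.
3. Theorem 4 concerns a single held sample. The tradeoff between the number of held samples and their holding time remains open.
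4. We do not claim that the threshold $2^{-2q-1}$ in Theorem 3 is sharp.
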